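\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\setlist[enumerate,1]{label=(\arabic*),itemsep=1pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\Do}{\mathsf{do}}
\newcommand{\ant}{\mathsf{Ant}}
\newcommand{\pa}{\mathsf{Pa}}
\newcommand{\bd}{\mathsf{Bd}}
\newcommand{\cl}{\mathsf{Cl}}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Nc}{\mathcal N}
\newcommand{\lin}{\mathrel{\text{---}}}
\newcommand{\miid}{\,\|\,}

\title{Complete Causal Identification from Markov Equivalence Classes of Chain Graphs with Latent Variables and Selection Bias}
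\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Identification algorithms for partial ancestral graphs can give wrong answers when some variables are in equilibrium with each other. We solve the identification problem with such feedback allowed. The data come from an unknown chain graph with the equilibrium semantics of Lauritzen and Richardson. Latent variables may occur anywhere, and the sample may be selected on variables that do not feed back into the system. For strictly positive models on finite state spaces, we characterize the unconditional causal effects under selection that are determined by the selected distribution and the Markov equivalence class of the graph. The criterion is stated on a mixed graph built from the separation statements. Given that graph, a polynomial-time algorithm either returns an identifying formula or fails. If it fails, two models that are faithful to the class agree on the observed distribution and disagree on the effect. Some effects inside feedback loops turn out to be identifiable.
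\end{abstract}

\section{Introduction}

When a causal DAG with latent variables is given, the ID algorithm decides which causal effects are determined by observational data \cite{TP,SP}. When the DAG is unknown, the FCI algorithm recovers its Markov equivalence class as a partial ancestral graph (PAG) \cite{Zh2}. Building on Zhang's calculus \cite{Zh1}, Jaber and coauthors gave a complete identification algorithm for PAGs \cite{J19,J22}. Chen and Mooij \cite{CM} extended it to selection bias with their algorithm sIDP, in which undirected edges are traces of selection. They end by asking how interventions should be encoded in other classes of graphical models, and they refer to the debate on chain graphs.

In a chain graph an undirected edge has a different meaning: its endpoints influence each other and have reached equilibrium \cite{LR}. This is a standard model for interacting units and for contagion in networks \cite{SS,WB}. An analyst who does not know the graph cannot usually rule out such feedback, and ignoring it is not harmless. The chain graph
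\begin{equation}\label{eq:Y}
w_1\to a\leftarrow w_2,\qquad a\lin b
\end{equation}
has the same separations as the DAG with $a\to b$ in place of $a\lin b$. So FCI outputs $a\to b$, and sIDP reports that intervening on $b$ leaves $a$ unchanged. In \eqref{eq:Y} this is false.

\begin{question}\label{q}
Which causal effects can be identified from the conditional independence structure when latent confounding, selection bias and equilibrium feedback may all be present?
\end{question}

The closest identification result for chain graphs is that of Sherman and Shpitser \cite{SS}. It is complete, but it assumes a known graph, no selection, and no latent variable inside or directly above a feedback component. Wu and Bhattacharya \cite{WB} distinguish contagion from confounding in layered network models, assuming that the two do not occur in the same layer. Sadeghi \cite{Sa16} and Shpitser \cite{Sh} describe the independence models of chain graphs with hidden variables. Meek and Sadeghi \cite{MS} represent and learn the equivalence classes of a family containing these models. Teh, Sadeghi and Soo \cite{TSS} study adjustment in a known anterial graph, with confounding modeled by dependent noise. Feedback under $\sigma$-separation is a different setting: there all nodes of a loop are adjacent, and FCI remains sound \cite{MC}.

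We answer Question~\ref{q} for unconditional effects in strictly positive finite models. To our knowledge, no complete identification method was available for these equivalence classes.

\subsection{Idea behind our approach}

Within a feedback component, intervening amounts to conditioning, provided that all parents of the component are held fixed. There are two ways in which the data can fail to determine the result.

First, part of an apparent component may really lie downstream of the rest, as $b$ may in \eqref{eq:Y}. Second, a node of the component may have a latent parent. This can bias the effect even if the latent variable has no other child, which cannot happen in a DAG.

Both possibilities force certain adjacencies. A downstream part must be attached along a complete set, and a node with a latent parent must be adjacent to everything that points into its part. We call such a part a \emph{pocket}, and such a node a \emph{guard} of the pocket. Pockets and guards, together with versions of invisible edges and hedges, account for every obstruction to identification.

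\subsection{Overview of the main results}

From the separation statements of the unknown graph we construct a mixed graph, the \emph{envelope}. For strictly positive finite models, we prove that $\mathrm P(X_A\mid X_S=1\miid\Do(X_B))$ is identifiable if and only if the envelope satisfies three conditions, (C1)--(C3) below.
\begin{enumerate}
\item If they hold, the algorithm eIDP returns a formula that is valid in every model of the class (Theorem~\ref{thm:sound}).
\item If one fails, two models of the class have the same faithful observed distribution and different effects (Theorem~\ref{thm:complete}). These models have no selection nodes, so allowing for selection loses no identifiable effect.
\item Given the envelope, the decision takes polynomial time (Theorem~\ref{thm:time}).
\end{enumerate}
For example, suppose the separations are those of
\begin{equation}\label{eq:dyad}
c_1\to y_1\lin y_2\leftarrow c_2 .
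\end{equation}
Then the effects of $y_1$ on $y_2$ and of $y_2$ on $y_1$ are both identified, with no assumption on where latent variables or selection act.

\subsection{Outline}

Section~\ref{sec:graphs} introduces the models and the envelope. Section~\ref{sec:id} states the algorithm and the main results. Appendix~\ref{app:pre} lists the known facts that we use. The proofs are in Appendices~\ref{app:graphs} and~\ref{app:id}.

\section{Equilibrium graphs and envelopes}\label{sec:graphs}

\subsection{Basic framework}

Edges are \emph{lines} $a\lin b$, \emph{arrows} $a\to b$ or \emph{arcs} $a\leftrightarrow b$. The endpoints of an arc are \emph{spouses}. A path is \emph{anterior} if it consists of lines and forward arrows; a single node counts as such a path. A \emph{collider path} has two arrowheads at each inner node. A \emph{chain graph} has only lines and arrows, and no anterior path from the head of an arrow to its tail. Its \emph{chain components} are its connected components under lines.

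\begin{definition}[Equilibrium graph and model]
An \textbf{equilibrium graph} is a chain graph $G$ whose nodes are divided into observed nodes $V$, latent nodes $L$ and selection nodes $S$. Selection nodes have no lines and no children.

A \textbf{model} of $G$ has a finite state space for each node and a probability kernel
\[
k_\sigma(x_\sigma\mid x_{\pa_G(\sigma)})\ \propto\ \prod_{C}\psi_C(x_C,x_{\mathsf{Cp}(C)})
\]
for each chain component $\sigma$. Here $C$ ranges over the nonempty complete subsets of $\sigma$, the set $\mathsf{Cp}(C)$ consists of the common parents of $C$, and the potentials $\psi_C$ are strictly positive. For $B\subseteq V$, the distribution under $\Do(x_B)$ is
\[
\prod_\sigma k_\sigma(x_{\sigma\setminus B}\mid x_{\sigma\cap B},x_{\pa_G(\sigma)}).
\]
We write $p(\,\cdot\miid\Do(x_B))$ for its margin on $V\setminus B$ given $X_S=1$, and $p$ when $B=\emptyset$.
\end{definition}

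This is the semantics of \cite{LR}: each component is the equilibrium of a Gibbs sampler, and an intervention freezes some of its coordinates. A DAG with latent and selection variables is the special case without lines.

The \emph{independence model} of $G$ consists of the statements $A\perp B\mid C$ over $V$ such that $C\cup S$ separates $A$ and $B$ in $G$ (Appendix~\ref{app:pre}). Throughout, $\Ic$ is the independence model of some equilibrium graph. A \emph{member} is any equilibrium graph with independence model $\Ic$. Under faithfulness, $\Ic$ is the set of conditional independences of $p$.

\subsection{The envelope}

For $Z\subseteq V$, let $U_Z$ be the undirected graph on $Z$ that joins $a$ and $b$ unless $a\perp b\mid Z\setminus\{a,b\}$. Two nodes are \emph{adjacent} if no set separates them. A node $v\notin Z$ \emph{opens} $Z$ if two nodes of $Z$ are joined in $U_{Z\cup\{v\}}$ but not in $U_Z$.

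In a mixed graph on $V$ we use the following terms.
\begin{itemize}[itemsep=1pt]
\item A \emph{block} is a connected component under lines.
\item $\pa(T)$ is the set of parents of nodes of $T$.
\item The \emph{boundary} $\bd(T)$ consists of the parents, spouses and line-neighbors of nodes of $T$ that lie outside $T$.
\item A node is \emph{linked} if it has a spouse, and \emph{free} otherwise.
\item The \emph{free components} of a set are the connected components, under lines, of its free nodes.
\end{itemize}

\begin{definition}[Envelope]\label{def:env}
An \textbf{envelope} $H$ of $\Ic$ is obtained in two steps.

\emph{Step 1.} Let $\cl(Z)$ be the smallest superset of $Z$ with two properties. It contains every node that opens no set. It contains $v$ whenever it contains a node $z$ adjacent to $v$ such that $v$ opens no set containing $z$. Put $R=\cl(\emptyset)$. Join adjacent nodes $a,b$ by an edge, with a tail at $a$ if $a\in\cl(\{b\})$ and an arrowhead otherwise.

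\emph{Step 2.} Repeat the following as long as possible. Choose a block $\tau$ and a node $w\in\bd(\tau)$ that is not adjacent to some linked node of $\tau$. Let $Y$ consist of the linked nodes of $\tau$ not adjacent to $w$, together with the free components of $\tau$ adjacent to them. Turn all lines between $\tau\setminus Y$ and $Y$ into arrows pointing into $Y$.
\end{definition}

Step~1 uses the principle that a node which creates a dependence cannot lie upstream of it \cite{CH}. Such nodes are the inducing vertices of \cite{MS}. Step~2 is needed because not every combination of lines and arcs arises from latent variables \cite{Sa16,TSS}. Blocks contained in $R$ are called \emph{root blocks}.

\begin{proposition}[Properties of the envelope]\label{prop:env}
Step~2 terminates, and the result has the following properties.
\begin{enumerate}
\item The blocks can be ordered, root blocks first, so that all arrows point to later blocks.
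\item The linked nodes of a block $\tau$, if there are any, induce a connected chordal graph. Each of them is adjacent to every node of $\bd(\tau)$.
\end{enumerate}
\end{proposition}

We fix an envelope $H$ and such an order. Graphical terms without a subscript refer to $H$. The set of linked nodes of a block is called a \emph{bucket}. By (2), a parent of the block is a parent of every node of its bucket. Likewise, if an arc joins two buckets, then arcs join all pairs of their nodes. We identify a set of buckets with its union when convenient.

\section{Identification algorithm for envelopes}\label{sec:id}

\subsection{Causal identification}

Let $A,B\subseteq V$ be disjoint, with $A\neq\emptyset$. As in \cite{CM}, the target is the effect under selection.

\begin{definition}[Identifiability]
The effect of $B$ on $A$ is \textbf{identifiable from $\Ic$} if any two models of members that have the same $p$ also have the same $p(x_A\miid\Do(x_B))$, for all $x_A$ and $x_B$. The finite state spaces are not fixed in advance.
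\end{definition}

\subsection{eIDP: graphical notions}

\begin{definition}[Pocket and guard]
A \textbf{pocket} is a nonempty connected subset $T$ of a block $\tau$ such that each node of $\bd(T)\cap\tau$ is adjacent to all other nodes of $\bd(T)$. A node $d\in\tau\cap(T\cup\bd(T))$ \textbf{guards} $T$ if it is adjacent to all nodes of $\bd(T)\setminus\{d\}$.
\end{definition}

Every block is a pocket, and its linked nodes guard it. A pocket guarded by a free node contains only free nodes, because a spouse of a node in the pocket would be a spouse of the guard. Pockets adapt the feasible splits of chain components in \cite{SRS}. The next notion adapts Zhang's visibility \cite{Zh1}.

\begin{definition}[Invisible arrow]\label{def:inv}
An arrow $e\to d$ is \textbf{invisible} if both of the following hold.
\begin{enumerate}
\item The node $e$ lies in and guards a pocket whose boundary nodes are all adjacent to $d$.
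\item If a collider path ends with an arrowhead at $e$, and its inner nodes (if any) are parents of $d$, then its first node is adjacent to $d$.
\end{enumerate}
\end{definition}

Let $D$ be the set of nodes with an anterior path to $A$ that avoids $B$, and put
\[
A^+=A\cup(\pa(D)\setminus B)\subseteq D .
\]
For a block $\tau$, the set $D\cap\tau$ is the union of the components of $\tau\setminus B$ that meet $A^+$. Let $\mathfrak D$ be the family of maximal arc-connected sets of buckets contained in $D$. The three conditions are as follows.
\begin{enumerate}[label=(C\arabic*)]
\item No node of $D$ guards a pocket that meets $B$.
\item There is no invisible arrow $e\to d$ with $e\in B$ and $d\in D$ such that $d$ lies in and guards a pocket that meets $A^+$.
\item There are no $\Delta_0\in\mathfrak D$ and arc-connected set of buckets $\Delta\supsetneq\Delta_0$ such that each bucket of $\Delta\setminus\Delta_0$ has a child in $\Delta$.
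\end{enumerate}

\subsection{eIDP: the algorithm}

For a bucket $\beta$, let $\beta^\prec$ be the union of the blocks that precede its block. The second step below is the recursion of Tian and Pearl \cite{TP}, applied to buckets.

\begin{algo}[eIDP]\label{alg}
The input is $(H,A,B)$.
\begin{enumerate}
\item If (C1) or (C2) fails, return \textsc{Fail}.
\item Do the following for each $\Delta_0\in\mathfrak D$. Let $\Delta$ be the maximal arc-connected set of buckets of $H$ containing $\Delta_0$. Put $\kappa_\beta=p(x_\beta\mid x_{\beta^\prec})$ for $\beta\in\Delta$. While $\Delta\neq\Delta_0$:
\begin{enumerate}
\item Choose $\beta\in\Delta\setminus\Delta_0$ with no child in $\Delta$. If there is none, return \textsc{Fail}.
\item Put $q=\sum_{x_\beta}\prod_{\gamma\in\Delta}\kappa_\gamma$, and remove $\beta$ from $\Delta$.
\item For $\gamma\in\Delta$, let $q^\gamma$ be $q$ summed over the buckets of $\Delta$ after $\gamma$. Put $\kappa_\gamma=q^\gamma/\sum_{x_\gamma}q^\gamma$.
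\item Replace $\Delta$ by its arc-connected component containing $\Delta_0$.
\end{enumerate}
Then put $q_{\Delta_0}=\prod_{\beta\in\Delta_0}\kappa_\beta$.
\item With $C$ ranging over the free components of $D$, return
\begin{equation}\label{eq:formula}
\sum_{x_{D\setminus A}}\ \prod_{C}p(x_C\mid x_{\bd(C)})\prod_{\Delta_0\in\mathfrak D}q_{\Delta_0}.
\end{equation}
\end{enumerate}
\end{algo}

\subsection{eIDP: soundness and completeness}

\begin{theorem}[Main result I: eIDP is sound]\label{thm:sound}
If \textup{(C1)--(C3)} hold, eIDP does not fail. If eIDP does not fail, then \eqref{eq:formula} equals $p(x_A\miid\Do(x_B))$ in every strictly positive finite model of every member.
\end{theorem}

\begin{theorem}[Main result II: eIDP is complete]\label{thm:complete}
Suppose that one of \textup{(C1)--(C3)} fails. Then there are two strictly positive finite models of members that have the same $p$ and differ in $p(x_A\miid\Do(x_B))$. They can be chosen without selection nodes, and so that the conditional independences of $p$ are exactly $\Ic$.
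\end{theorem}

\begin{theorem}[Main result III: the criterion and its complexity]\label{thm:time}
The following are equivalent: the effect of $B$ on $A$ is identifiable from $\Ic$; conditions \textup{(C1)--(C3)} hold; eIDP does not fail. Given $H$, this can be decided in time polynomial in $|V|$, and \eqref{eq:formula} is specified by polynomially many kernel operations.
\end{theorem}

In each example below, the displayed chain graph is the envelope of its own independence model.

\begin{example}[An effect inside a loop]
In \eqref{eq:dyad}, the only pocket in the block $\{y_1,y_2\}$ is the block itself, and it has no guard. Hence
\[
p(x_{y_2}\miid\Do(x_{y_1}))=\sum_{x_{c_2}}p(x_{c_2})\,p(x_{y_2}\mid x_{y_1},x_{c_2}),
\]
and likewise with the indices exchanged.
\end{example}

\begin{example}[The Y-structure]
In \eqref{eq:Y}, the pocket $\{b\}$ is guarded by $a$. So the effect of $b$ on $a$ violates (C1). The only pocket containing $a$ is $\{a,b\}$, and $b$ does not guard it. So the effect of $a$ on $b$ is $p(x_b\mid x_a)$. One of the two conclusions drawn from the PAG survives feedback, and the other does not.
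\end{example}

\begin{example}[The role of $A^+$]
Add a node $d$ with $c_2\to d\lin y_2$ to \eqref{eq:dyad}. The arrow $c_2\to d$ is invisible, and $\{d\}$ is the only pocket that $d$ lies in and guards. So the effect of $c_2$ on $d$ violates (C2). The effect of $c_2$ on $y_2$ is identifiable, although the anterior path $c_2\to d\lin y_2$ starts with an invisible arrow. For PAGs, such a path always rules out identification \cite{J19,CM}.
\end{example}

\section{Discussion}

We have characterized the unconditional effects that are identifiable from the Markov equivalence class of a chain graph with latent variables and selection. The result concerns strictly positive finite models and feedback of Gibbs type. The restriction on selection nodes matters. In $c\to s\lin b$ with $s\in S$, the nodes $b$ and $c$ are independent in the sample, yet intervening on $b$ can change the selected distribution of $c$.

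The polynomial bound starts from the envelope. Computing the envelope directly from Definition~\ref{def:env} takes exponentially many independence queries. The algorithm of \cite{MS} is a natural starting point for doing better. We have not treated conditional effects, continuous variables, or a calculus with input nodes as in \cite{CM}.

\appendix

\section{Preliminaries}\label{app:pre}

We use the following known facts.
\begin{enumerate}[label=(F\arabic*)]
\item In a chain graph, $C$ separates $A$ and $B$ if it separates them in the moral graph of the set of nodes with an anterior path to $A\cup B\cup C$. The moral graph joins any two parents of a common chain component and drops all directions. Separation implies conditional independence in every model \cite{Fr}.
\item Separation in a chain graph satisfies the graphoid axioms and composition. It also satisfies weak transitivity: $a\perp b\mid C$ and $a\perp b\mid C\cup\{v\}$ imply $a\perp v\mid C$ or $b\perp v\mid C$ \cite{Sa17}. These properties pass to $\Ic$. In particular, the graphs $U_Z$ determine $\Ic$.
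\item Every chain graph has a strictly positive finite model whose conditional independences are exactly its separations \cite{Pe}.
\item A graph is chordal if its nodes can be ordered so that the earlier neighbors of each node form a complete set. In a connected chordal graph, such an order can start with any nonempty complete set and give every later node an earlier neighbor. Maximum cardinality search produces one \cite{TY}.
\item A connected graph on $n$ nodes has at most $n$ complete minimal separators, and they can be listed in polynomial time \cite{Ta,BPS}.
\end{enumerate}

\section{Proofs for Section~\ref{sec:graphs}}\label{app:graphs}

\subsection{Cells, districts and hubs}

The second half of the next proof is the exogenization of Evans \cite{Ev}.

\begin{lemma}[Reduction]\label{lem:red}
Every model of a member can be replaced by a model of a member in which latent nodes have no parents and no lines, and every selection node has a latent parent. The replacement preserves all $p(\,\cdot\miid\Do(x_B))$.
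\end{lemma}

\begin{proof}
Let $\Lambda$ be a maximal line-connected set of latent nodes, let $\sigma$ be its chain component, and let $N$ be the set of its line-neighbors. Make $N$ complete by lines, and draw an arrow from each parent of $\Lambda$ to each node of $N$. Contract $\Lambda$ to one node $\lambda$, and turn its lines into arrows into $\lambda$.

Write $k_\sigma$ as its margin on $\sigma\setminus\Lambda$ times the conditional of $x_\Lambda$. This gives a model of the new graph, and the decomposition commutes with conditioning on $x_B$. Now consider a moral graph in (F1) that contained $\Lambda$. The new edges join neighbors of $\Lambda$. The node $\lambda$ drops out only if $\Lambda$ had no child in that graph, and then the new edges replace the paths through $\Lambda$. So paths with latent interior join the same pairs as before, and $\Ic$ is unchanged.

After all latent lines are removed, treat the latent nodes $\lambda$ in topological order. Draw arrows from the parents of $\lambda$ to its children, and delete the arrows into $\lambda$. Replace $X_\lambda$ by a vector of independent draws, one for each parent configuration. The moral graphs lose no edges and gain only edges between neighbors of $\lambda$. Finally, give each selection node a dummy latent parent.
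\end{proof}

From now on members have this form. Fix a member $G$. Its \emph{cells} are its chain components in $V\cup S$. A node is \emph{exposed} if it has a latent parent, and $E(\sigma)$ is the set of exposed nodes of the cell $\sigma$. A cell is \emph{exposed} if $E(\sigma)\neq\emptyset$. By the \emph{$G$-parents} of a cell we mean its observed parents in $G$.

The \emph{districts} of a set of cells are its connected components under the relation of sharing a latent parent. The \emph{hub} $K(\Gamma)$ of a set $\Gamma$ of cells consists of their $G$-parents and their exposed nodes in $V$.

Let $\ant_G(Z)$ be the set of observed nodes with an anterior path in $G$ to $Z\cup S$. Call $Z$ \emph{$G$-anterior} if $\ant_G(Z)=Z$. The districts of such a set are those of the cells in $Z\cup S$. For $Z\subseteq Z'$, the \emph{projection} of $U_{Z'}$ on $Z$ joins two nodes if a path with interior in $Z'\setminus Z$ does. Projections compose.

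\begin{lemma}[Hubs]\label{lem:hub}\leavevmode
\begin{enumerate}
\item If $Z$ is $G$-anterior, then $U_Z$ joins two nodes exactly when $G$ joins them or they lie in the hub of a district of $Z$. Hence $U_Z\subseteq U_{Z'}$ for $G$-anterior sets $Z\subseteq Z'$.
\item If $Z\subseteq Z'\subseteq\ant_G(Z)$, then $U_Z$ is the projection of $U_{Z'}$.
\item Let $w$ and $v$ be adjacent, with $v\notin\ant_G(w)$. Then $w$ lies in the hub of the district of $v$ in $\ant_G(w,v)$. If also $w\notin\ant_G(v)$, then both nodes are exposed and lie in that district.
\end{enumerate}
\end{lemma}

\begin{proof}
In the moral graph, the latent parents of a district form a connected component of the latent nodes. Its observed neighbors are exactly the hub. The edges inside $Z$ are edges of $G$ or join two parents of a cell. This gives (1), and (2) is immediate from (F1).

In (3), $v$ has no child in $\ant_G(w,v)\cup S$. By (1), either $w\to v$ in $G$, or $v$ is exposed in a district whose hub contains $w$. If $w\notin\ant_G(v)$, only the second case is possible, and $w$ has no child there either.
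\end{proof}

\subsection{Proof of Proposition~\ref{prop:env}}

For a mixed graph on $V$ whose edges are the adjacent pairs, let $\ant(Z)$ consist of $R$ and all nodes with an anterior path to $Z$. Call the graph \emph{admissible} if the following hold.
\begin{enumerate}[label=(A\arabic*)]
\item $\ant(R)=R$, and an edge between $a$ and $b$ has a tail at $a$ exactly when $a\in\ant(b)$.
\item $\ant_G(Z)\subseteq\ant(Z)$ for every member $G$ and every $Z$.
\item $U_Z$ is the projection of $U_{\ant(Z)}$ for every $Z$.
\end{enumerate}

\begin{lemma}\label{lem:step1}
The graph produced by Step~1 is admissible.
\end{lemma}

\begin{proof}
By construction $\cl=\ant$, which gives (A1). By Lemma~\ref{lem:hub}(2), no node of $\ant_G(Z)$ opens $Z$. Since nodes joined in $G$ are adjacent, (A2) follows.

The set $\cl(Z)$ is built by adding one node at a time, and no added node opens the current set. So for (A3) it suffices to show that $U_Z$ is the projection of $U_{Z\cup\{v\}}$ when $v$ does not open $Z$. Let $a,b\in Z$. If they are joined in $U_{Z\cup\{v\}}$, they are joined in $U_Z$. Suppose they are not. If one of them is not joined to $v$, then intersection shows that they are not joined in $U_Z$. Conversely, if they are not joined in $U_Z$, then weak transitivity, contraction and weak union show that one of them is not joined to $v$.
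\end{proof}

In an admissible graph, each set $\ant(Z)$ is $G$-anterior and each observed cell lies in one block. By (A3) and Lemma~\ref{lem:hub}(1),
\begin{equation}\label{eq:adj}
\text{two nodes $a,b$ in the hub of a district of $\ant(a,b)$ are adjacent.}
\end{equation}
Fix a topological order of the cells of $G$. For a cell $\sigma$ in a non-root block $\tau$, let $\partial\sigma$ be $\bd(\sigma)$ without the later cells of $\tau$. For a cell in a root block, put $\partial\sigma=\emptyset$ and let $T(\sigma)$ be that block. Root blocks have empty boundary, by (A1).

\begin{lemma}[Cells in a block]\label{lem:block}
Consider an admissible graph, a member $G$, and a cell $\sigma$ in a non-root block $\tau$.
\begin{enumerate}
\item Each $w\in\partial\sigma$ lies in the hub of the district of $\sigma$ in every $G$-anterior set containing $\sigma\cup\{w\}$.
\item Let $d$ lie in the hub of a district $\Gamma$ of $\ant(d)$. Then $d$ is adjacent to all other nodes of $K(\Gamma)$ and of $\partial\sigma'$, for each observed cell $\sigma'\in\Gamma$. In particular, each node of $(\partial\sigma\cap\tau)\cup E(\sigma)$ is adjacent to all other nodes of $\partial\sigma\cup E(\sigma)$.
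\item The cells of $\tau$ form a tree rooted at the first cell, and $\partial\sigma\cap\tau$ lies in the cells above $\sigma$. The union $T(\sigma)$ of $\sigma$ and the cells below it is a pocket with boundary $\partial\sigma$.
\item Linked nodes are exposed. If $\sigma$ contains a linked node, then all nodes of $(\partial\sigma\cap\tau)\cup E(\sigma)$ are linked, and every cell above $\sigma$ contains a linked node.
\item If $\sigma$ is the first cell that meets a free component $C$ of $\tau$, then $\bd(C)\subseteq\partial\sigma\cup E(\sigma)$. Hence $C$ is a pocket.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The node $w$ is adjacent to some $v\in\sigma$. We have $v\notin\ant_G(w)$, by (A2) or by the order of the cells. Apply Lemma~\ref{lem:hub}(3).

(2) For any node $w$ in question, both $d$ and $w$ lie in the hub of the district of $\ant(d,w)$ that contains $\Gamma$. Apply \eqref{eq:adj}. For the last sentence, use (1) with the set $\ant(\tau)$.

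(3) Each set $\partial\sigma\cap\tau$ is complete. So adding the cells of $\tau$ in order never merges two connected components. Since $\tau$ is connected, $\partial\sigma\cap\tau\neq\emptyset$ unless $\sigma$ is first. Let the predecessor of $\sigma$ be the last cell $\sigma'$ of $\tau$ that meets $\partial\sigma$. By (2), $\partial\sigma\subseteq\sigma'\cup\partial\sigma'$.

By induction, $\partial\sigma\cap\tau$ lies above $\sigma$, and $\partial\sigma''\subseteq T(\sigma)\cup\partial\sigma$ for each $\sigma''$ below $\sigma$. The first fact shows that a line from a node of $T(\sigma)$ to a later cell stays in $T(\sigma)$. The second then gives $\bd(T(\sigma))=\partial\sigma$. The set $T(\sigma)$ is connected, so it is a pocket by (2).

(4) The first claim is Lemma~\ref{lem:hub}(3). A spouse of a node of $\sigma$ lies in $\partial\sigma$. By (2) it is adjacent to all of $(\partial\sigma\cap\tau)\cup E(\sigma)$, and by (A1) these edges are arcs. The predecessor of $\sigma$ meets this set.

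(5) The set $C$ is connected and avoids $\partial\sigma$, so $C\subseteq T(\sigma)$. Let $u\in\bd(C)$. If $u\notin T(\sigma)$, then $u\in\partial\sigma$. Otherwise $u$ is linked, so $u\in E(\sigma)$ if $u\in\sigma$. In the remaining case, $u$ lies in a cell $\sigma'$ below $\sigma$. By (4), $C$ avoids $\partial\sigma'=\bd(T(\sigma'))$. Since $C$ is connected and adjacent to $u$, it lies in $T(\sigma')$. This contradicts the choice of $\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:env}]
Consider one round of Step~2, applied to an admissible graph, and let $G$ be a member. The first cell $\sigma_1$ of $\tau$ has $\partial\sigma_1=\bd(\tau)$. By Lemma~\ref{lem:block}(2) and (4), it contains a linked node adjacent to $w$. Hence $\emptyset\neq Y\neq\tau$, and the round removes a line.

We claim that $G$ has no line or arrow from a node $y\in Y$ to a node $x\in\tau\setminus Y$. Suppose it has. Free neighbors of $Y$ in $\tau$ belong to $Y$, so $x$ is linked and adjacent to $w$. Let $\sigma$ be the cell of $x$. Then $w\in\partial\sigma$, so all nodes of $(\partial\sigma\cap\tau)\cup E(\sigma)$ are linked and adjacent to $w$. None of them is in $Y$. Since $y\in\sigma\cup\partial\sigma$, it follows that $y$ is a free node of $\sigma$. Its free component avoids $\partial\sigma$, so $\sigma$ is the first cell that meets it. By Lemma~\ref{lem:block}(5), this component has no linked neighbor in $Y$. This contradicts $y\in Y$.

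The claim shows that (A2) is preserved. The new graph has no anterior path from $Y$ to $\tau\setminus Y$, so (A1) is preserved. Both $U_Z$ and the graph of the new $\ant(Z)$ are projections of the graph of the old $\ant(Z)$, so (A3) is preserved. Thus Step~2 terminates with an admissible graph, and (1) follows from (A1).

The adjacency statement in (2) is the stopping condition. Order the linked nodes of $\tau$ by their cells. The earlier linked neighbors of a linked node of $\sigma$ lie in $(\partial\sigma\cap\tau)\cup E(\sigma)$, so they form a complete set. By Lemma~\ref{lem:block}(2)--(4), this set is nonempty for all but the first node. So the bucket is connected and chordal.
\end{proof}

\subsection{Collider paths}

The next lemma adapts the usual argument with shortest paths in ancestral graphs \cite{RS}.

\begin{lemma}[From districts to paths]\label{lem:path}
Let $\Gamma$ be a set of exposed cells that is connected through shared latent parents, and let $a,b\in K(\Gamma)$ be distinct. Then $H$ has a collider path $a=v_0,\dots,v_k=b$ whose inner nodes are exposed nodes of $\Gamma$. Moreover, each $\ant(v_{i-1},v_i)$ has a district whose hub contains $v_{i-1}$ and $v_i$, and which contains those of the two that are exposed nodes of $\Gamma$.
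\end{lemma}

\begin{proof}
Choose a cell of $\Gamma$ in which $a$ is exposed or, failing that, one of which $a$ is a $G$-parent. Do the same for $b$. Connect the two cells by a sequence of cells of $\Gamma$ in which consecutive ones share a latent parent. List $a$, then one exposed node from each observed cell of the sequence, then $b$. Selection cells are present in every $G$-anterior set. So this list has all the stated properties, except that it may not be a collider path.

Take a shortest list with these properties. Its nodes are distinct, and consecutive ones are adjacent by \eqref{eq:adj}. Suppose an inner node $v_i$ lies in $\ant(v_{i-1},v_{i+1})$. The districts for the two pairs containing $v_i$ then lie in one district of that set, so $v_i$ can be deleted. This contradicts minimality. By (A1), every inner node is a collider.
\end{proof}

\begin{corollary}\label{cor:moral}
Let $W=\ant(W)$. Two nodes are joined in $U_W$ exactly when they are adjacent, or are parents of a common block in $W$, or are joined by a collider path in $W$.
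\end{corollary}

\begin{proof}
Use Lemma~\ref{lem:hub}(1). Lemma~\ref{lem:path} covers the hubs of districts of exposed cells. Any other district is a single cell $\sigma$, and its hub consists of its $G$-parents. Two of these are adjacent or are both parents of the block of $\sigma$, by \eqref{eq:adj} and Lemma~\ref{lem:block}(2).

Conversely, the parents of a block lie in $\partial\sigma_1$ for its first cell $\sigma_1$, so they lie in one hub. By Lemma~\ref{lem:hub}(3), the inner nodes of a collider path lie in one district, whose hub contains the endpoints.
\end{proof}

\section{Proofs for Section~\ref{sec:id}}\label{app:id}

\subsection{Proof of Theorem~\ref{thm:sound}}

Fix a member $G$ and a model, and set $x_S=1$ throughout. Let $z\in V\setminus R$ be exposed. A cell \emph{hangs on} $z$ if it lies outside the block of $z$ and belongs to the district of $z$ in $\ant(z)$.

\begin{lemma}[Hanging cells]\label{lem:hang}
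Let $\sigma$ hang on $z$. Then every $G$-parent of $\sigma$ is a parent of $z$ in $H$. For every observed $e\in E(\sigma)$, the graph $H$ has an invisible arrow $e\to z$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:block}(2), these nodes are adjacent to $z$. They lie in $\ant(z)$ but outside the block of $z$, so they are parents of $z$. By the same lemma, $e$ guards $T(\sigma)$, and all nodes of its boundary $\partial\sigma$ are adjacent to $z$.

Take a collider path from $w$ to $e$ as in Definition~\ref{def:inv}(2). Its nodes other than $w$ lie in $\ant(z)$ and are joined by arcs. By Lemma~\ref{lem:hub}(3), they lie in the district of $z$, and $w$ lies in the hub of the district of $z$ in $\ant(w,z)$. By \eqref{eq:adj}, $w$ is adjacent to $z$.
\end{proof}

\paragraph{Kernels.}
Divide the nodes into \emph{units}. Unit $0$ is $R\cup S$. Each further block, in order, contributes first its bucket and then the set of its free nodes; empty units are omitted. By Lemma~\ref{lem:block}(4), the exposed nodes of a cell lie in one unit. We assign an exposed cell to that unit.

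In the spirit of \cite{Sh}, write $k_\sigma=h_\sigma g_\sigma$. Here $h_\sigma$ is the margin on $E(\sigma)$, and $g_\sigma$ is the conditional of the remaining nodes. The factor $g_\sigma$ does not depend on latent variables. For a set $\Xc$ of exposed cells, put
\[
F(\Xc)=\mathbb E\prod_{\sigma\in\Xc}h_\sigma,\qquad
\kappa_i(\Xc)=F(\Xc_{\le i})/F(\Xc_{<i}).
\]
The expectation is over the latent variables, and the subscripts restrict $\Xc$ to the indicated units. The function $F(\Xc)$ is a product over the districts of $\Xc$, and each factor depends only on the variables in the hub. So $\kappa_i(\Xc)$ is determined by those districts of $\Xc_{\le i}$ that contain a cell of unit $i$.

Suppose that unit $i$ is a bucket $\beta$ and that $\Xc$ contains all its cells. We then write $\kappa_\beta(\Xc)$. By Lemma~\ref{lem:block}(4), the $G$-parents of these cells lie in $\beta\cup\beta^\prec$. Hence $\kappa_\beta(\Xc)$ is a probability kernel for $x_\beta$ given $x_{\beta^\prec}$. If $\Xc$ consists of all exposed cells, it equals $p(x_\beta\mid x_{\beta^\prec})$.

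Let $\Delta$ be an arc-connected set of buckets. Let $\Delta^*$ consist of the cells of these buckets and all cells that hang on a node of $\Delta$. A \emph{carrier} of $\Delta$ is a set $\Xc\supseteq\Delta^*$ of exposed cells in which every exposed node with a spouse in $\Delta$ belongs to $\Delta$. If $\Delta$ has a carrier, then $\Delta^*$ is one.

\begin{lemma}[Bucket kernels]\label{lem:carrier}
Suppose that $\Delta$ has a carrier.
\begin{enumerate}
\item For $\beta\in\Delta$, the kernel $\kappa_\beta(\Xc)$ is the same for all carriers $\Xc$, and it depends only on $x_{\Delta\cup\pa(\Delta)}$. Write $Q_\Delta$ for the product of these kernels.
\item Suppose $\beta\in\Delta$ has no child in $\Delta$. Then each arc-connected component $\Delta'$ of $\Delta\setminus\{\beta\}$ has a carrier, and $\sum_{x_\beta}Q_\Delta=\prod_{\Delta'}Q_{\Delta'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
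(1) Let $\beta$ be unit $i$, and let $\Gamma$ be a district of $\Xc_{\le i}$ containing a node $v\in\beta$. Let $e\notin\beta$ be an observed exposed node of $\Gamma$. Take the path $v=v_0,\dots,v_k=e$ of Lemma~\ref{lem:path}. The node $v_1$ is $e$ or a collider, so it is not in $\beta$. Hence it lies in an earlier block, and the first edge has an arrowhead at $v$. So $v_0,\dots,v_{k-1}$ are joined by arcs and lie in $\Delta$. If the last edge is an arc, then $e\in\Delta$. Otherwise it is $e\to v_{k-1}$, and the cell of $e$ hangs on $v_{k-1}$.

A selection cell of $\Gamma$ is connected through selection cells to an observed cell of $\Gamma$, so it also hangs on a node of $\Delta$. Thus $\Gamma\subseteq\Delta^*$, which gives $\kappa_\beta(\Xc)=\kappa_\beta(\Delta^*)$. By Lemma~\ref{lem:hang} and Proposition~\ref{prop:env}(2), $K(\Delta^*)\subseteq\Delta\cup\pa(\Delta)$.

(2) Let $\Nc$ be $\Delta^*$ without the cells of $\Delta$. Let $j$ be a unit that is not a bucket of $\Delta$. We claim that a district of $\Delta^*_{\le j}$ containing a cell of unit $j$ contains no cell of $\Delta$. This is clear for $j=0$. Otherwise, suppose such a district contains an exposed node $e$ of unit $j$ and a node $y\in\Delta$. Take the path $e=v_0,\dots,v_k=y$ of Lemma~\ref{lem:path}.

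If $v_1$ is in the block of $e$, then $k=1$, the node $e$ is free, and $y$ is in the district of $e$ in $\ant(e)$. By Lemma~\ref{lem:block}(2), $e$ is adjacent to a spouse of $y$. So $e$ is linked, a contradiction.

Therefore the first edge has an arrowhead at $e$, and $v_0,\dots,v_{k-1}$ are joined by arcs. Since $\Delta^*$ is a carrier and $e\notin\Delta$, these nodes lie outside $\Delta$, and the last edge is not an arc. Put $e'=v_{k-1}$. Then $y\to e'$, and $y$ lies in the district of $e'$ in $\ant(e')$. The cell of $e'$ is in $\Nc$, so $e'\to z$ for some $z\in\Delta$.

Follow a path of arcs in $\Delta$ from $y$ to $z$. Let $w$ be its first node outside $\ant(e')$, and let $w^-$ precede $w$. By Lemma~\ref{lem:hub}(3) and \eqref{eq:adj}, $w$ is adjacent to $e'$. Also $e'\notin\ant(w)$, since otherwise $w^-\in\ant(w)$. So $e'\leftrightarrow w$, which contradicts the carrier property. This proves the claim.

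Let $\Xc$ be $\Delta^*$ without the cells of $\beta$. By the claim, $\kappa_j(\Delta^*)=\kappa_j(\Xc)=\kappa_j(\Nc)$ for every unit $j$ outside $\Delta$. Multiplying over all units gives
\[
Q_\Delta=\frac{F(\Delta^*)}{F(\Nc)},\qquad
\prod_{\gamma\in\Delta\setminus\{\beta\}}\kappa_\gamma(\Xc)=\frac{F(\Xc)}{F(\Nc)}.
\]
Since $\beta$ has no child in $\Delta$, Lemma~\ref{lem:hang} shows that no node of $\beta$ is a $G$-parent of a cell of $\Xc$. So $\sum_{x_\beta}F(\Delta^*)=F(\Xc)$, and $F(\Nc)$ does not involve $x_\beta$. By the same lemma, no cell of $\beta$ hangs on a node of $\Delta$. So $\Xc$ is a carrier of every $\Delta'$, and (2) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
A failure in the second step of eIDP exhibits a violation of (C3). This proves the first claim. Now suppose that eIDP does not fail.

The set of all exposed cells is a carrier of the initial $\Delta$, so the initial kernels are those of Lemma~\ref{lem:carrier}(1). Step (c) recovers the factors of a product of successive probability kernels. By Lemma~\ref{lem:carrier}(2) and induction, $q_{\Delta_0}=Q_{\Delta_0}$.

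\textbf{Step 1: pruning.} Condition (C1) implies that
\begin{equation}\label{eq:guard}
\text{every pocket guarded by a node of $D$ is contained in $D$.}
\end{equation}
So $T(\sigma)\subseteq D$ if $E(\sigma)$ meets $D$, and a block lies in $D$ if its bucket meets $D$.

Let $Y$ be the union of those non-root sets $T(\sigma)$ that consist of free nodes and lie in $D\setminus A^+$. Put $D'=D\setminus Y$. The set $Y$ is a union of cells. It contains no parent of $D$ in $H$, and it contains all cells below its own. Hence, in $G$, the observed parents and line-neighbors of nodes of $D'$ lie in $D'\cup B$.

Let $z\in D'\setminus R$ be exposed. We claim that
\begin{equation}\label{eq:inside}
\text{every cell that hangs on $z$ lies in $D'\cup S$.}
\end{equation}
The node $z$ lies in and guards a pocket that meets $A^+$. If $z$ is linked, take its block. If $z$ is free, take $T(\sigma)$ for its cell $\sigma$; this pocket is free, lies in $D$, and is not part of $Y$. Now let $e$ be an observed exposed node of a cell that hangs on $z$. By Lemma~\ref{lem:hang} and (C2), $e\notin B$, so $e\in A^+$. The cell of $e$ lies in $D$ by \eqref{eq:guard}, and it is not part of $Y$. This proves \eqref{eq:inside}.

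\textbf{Step 2: factorization.} Let $\Xc$ be the set of exposed cells in $D'\cup R\cup S$. By Step~1, the interventional law of $D'\cup(R\setminus B)\cup S$ is the expectation of the product of the intervened kernels of these nodes.

Consider a non-root cell $\sigma$ that meets $D'$. If $\sigma\subseteq D'$, its kernel is $h_\sigma g_\sigma$, and we put $g'_\sigma=g_\sigma$. Otherwise $\sigma\cap D'$ is a union of components of $\sigma\setminus B$ without exposed nodes. Its kernel $g'_\sigma$ is then $g_\sigma$ conditioned on the rest of $\sigma$.

The only other changed kernels belong to root cells that meet $B$. In Steps~3 and~4 we check that, for $i\ge1$, each district of $\Xc_{\le i}$ containing a cell of unit $i$ lies in $D'\cup S$. So the changed root kernels cancel from the conditional law of the part of $D'$ in unit $i$, given the earlier variables. This conditional law is $\kappa_i(\Xc)$ for a bucket. For the free nodes of a block $\tau$ it is $\kappa_i(\Xc)\prod_\sigma g'_\sigma$, where $\sigma$ ranges over the cells of $\tau$ that meet $D'$.

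\textbf{Step 3: buckets.} By \eqref{eq:inside}, $\Xc$ is a carrier of each $\Delta_0\in\mathfrak D$, and the cells of $\Delta_0^*$ lie in $D'\cup S$. By the proof of Lemma~\ref{lem:carrier}(1), the relevant districts lie in $\Delta_0^*$. So the buckets contribute $\prod_{\Delta_0}Q_{\Delta_0}$.

\textbf{Step 4: free nodes.} Let unit $i$ consist of the free nodes of $\tau$, and let $J$ be its intersection with $D'$. Let $W$ be the union of the blocks up to and including $\tau$. The set $Z=W\setminus(Y\cap\tau)$ is $G$-anterior. By Corollary~\ref{cor:moral}, the neighbors in $U_W$ of a free node $d\in\tau$ are exactly the nodes of $\bd(\{d\})$.

Let $\Gamma$ be a district of $Z$ whose hub contains some $d\in J$. We show that $\Gamma$ lies in $D'\cup S$. Its hub lies in $\ant(d)$, so $\Gamma$ is contained in a district of $\ant(d)$. At least one cell of $\Gamma$ lies in $\tau$. For each such cell $\sigma$, the node $d$ lies in $\sigma$ or is adjacent to it, and $d$ guards $T(\sigma)$ by Lemma~\ref{lem:block}(2). So $\sigma\subseteq D'$ by \eqref{eq:guard}. Any cell of $\Gamma$ outside $\tau$ hangs on an exposed node of $\sigma$, and \eqref{eq:inside} applies.

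Now $p(x_Z)$ is proportional to the product of the factors $F(\Gamma)$, over the districts of exposed cells of $Z$, and the factors $g_\sigma$. Consider those that involve $x_J$. By the last paragraph, the factors $F(\Gamma)$ among them are exactly the factors of $F(\Xc_{\le i})$ that involve $x_J$. Also, each cell of $Z$ with a $G$-parent in $J$ lies in $D'$. So for every other cell meeting $J$, the ratio $g_\sigma/g'_\sigma$ does not involve $x_J$. Neither does $F(\Xc_{<i})$.

Hence the conditional law in Step~2 is proportional, as a function of $x_J$, to $p(x_J\mid x_{Z\setminus J})$. Both are normalized, so they are equal. By the Markov property for $U_W$,
\[
p(x_J\mid x_{Z\setminus J})=\sum_{x_{Y\cap\tau}}\prod_C p(x_C\mid x_{\bd(C)}),
\]
where $C$ ranges over the free components of $D\cap\tau$.

\textbf{Step 5: root blocks.} By \eqref{eq:adj}, the observed cells and the hub of a district of $R$ lie in a single root block. So $p(x_{R\setminus B}\miid\Do(x_B))$ is a product over root blocks, and blocks that avoid $B$ keep their observational law. By \eqref{eq:guard}, $D\cap R$ is a union of such blocks.

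The factors found in Steps~3 and~4 involve root variables only through $\pa(D)\subseteq D\cup B$. So the remaining root variables can be summed out. The variables $x_{Y\cap\tau}$ occur only in the factors of the free components of $D\cap\tau$. Thus $p(x_{D'}\miid\Do(x_B))$ is the product in \eqref{eq:formula}, summed over $x_Y$. Since $A\subseteq D'$, the theorem follows.
\end{proof}

\subsection{Construction of members}

\begin{definition}[Test graph]
A \textbf{test graph} is obtained by dividing each block $\tau$ of $H$ into ordered cells, as follows.
\begin{enumerate}
\item If $\tau$ has no linked node, it is one cell. Otherwise choose a nonempty complete subset $Q$ of its bucket, and order the rest of the bucket as in (F4). Start with the cell $Q$, followed by these singletons. Add each free component of $\tau$ to the last cell that meets its boundary.
\item Optionally \emph{split off} one pocket $T\subseteq\tau$ of free nodes: unless $T=\tau$, remove it from its cell and make it a new last cell. Optionally also \emph{expose} one guard of $T$ lying in $T$, by giving it a private latent parent.
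\end{enumerate}
Keep the arrows of $H$ and the lines inside cells. Direct the other lines towards the later cell. Replace each arc by a latent node with two children. There are no selection nodes.
\end{definition}

By Proposition~\ref{prop:env} and Lemma~\ref{lem:block}(5), this is a chain graph with the stated cells. A cell stays connected when $T$ is removed, because $\bd(T)\cap\tau$ is complete. We record three consequences of the same facts.
\begin{enumerate}[label=(T\arabic*)]
\item The first cell of $\tau$ has the observed parents $\pa(\tau)$. Every later cell has a parent in $\tau$.
\item The observed parents of a later cell with linked node $v$ are $\pa(\tau)$ and the earlier neighbors of $v$ in the bucket. Those of a split pocket $T$ are $\bd(T)$.
\item Any two nodes in the hub of a single cell are adjacent or both lie in $\pa(\tau)$.
\end{enumerate}

\begin{lemma}\label{lem:test}
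Every test graph $G$ is a member.
\end{lemma}

\begin{proof}
Write $U'_Z$ for the graphs of the independence model of $G$, which Lemma~\ref{lem:hub} describes.

First let $W=\ant(W)$. We show $U'_W=U_W$ using Corollary~\ref{cor:moral}. Property (T3) handles districts with one cell. Any other district consists of the cells of an arc-connected set of at least two buckets. Its hub consists of these buckets and their parents, and any two such nodes are joined by a collider path in $W$. So $U'_W\subseteq U_W$.

Conversely, adjacent nodes are joined in $U'_W$, and the parents of a block lie in one hub by (T1). If the inner nodes of a collider path are linked, they lie in one district whose hub contains the endpoints. Otherwise there is a single inner node, and the endpoints are parents of its block. So $U'_W=U_W$.

Next let $Z$ be $G$-anterior. We show that $U'_Z$ is the projection of $U'_{\ant(Z)}$. By (T1), $Z$ contains the first cell of each non-root block of $\ant(Z)$. Add the missing cells in topological order. It suffices to show, for each added cell $\sigma$, that the old nodes in the hub of its district already form a complete set. These nodes include all old neighbors of $\sigma$ and the endpoints of any new edge between old nodes.

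If $\sigma$ shares no latent parent with the current set, completeness follows from (T1) and (T3). Otherwise $\sigma$ is a later cell whose linked node $v$ has spouses in the current set. The earlier neighbors of $v$ in its bucket are present, there is at least one, and they have the same spouses as $v$. So these neighbors and the present spouses already lie in one district. By (T2), its hub contains the observed parents of $\sigma$. This hub is therefore the set in question.

Now let $Z$ be arbitrary. By Lemma~\ref{lem:hub}(2) and the above, $U'_Z$ is the projection of $U'_{\ant(Z)}=U_{\ant(Z)}$. By (A3), $U'_Z=U_Z$. Fact (F2) finishes the proof.
\end{proof}

\begin{lemma}[Confounding an invisible arrow]\label{lem:bow}
Let $e\to d$ be invisible, and let $G$ be a test graph in which $d$ is exposed. If $e$ is linked, suppose that $Q=\{e\}$ in its block. If $e$ is free, suppose that a pocket as in Definition~\ref{def:inv}(1) is split off and that $e$ is exposed. Then adding a latent parent of $e$ and $d$ gives a member.
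\end{lemma}

\begin{proof}
The $G$-anterior sets do not change. The districts of such a set $Z$ change only if it contains $e$ and $d$ in different districts. We show that the hub of the district of $e$ then consists of parents of $d$. Merging the two districts therefore leaves $U_Z$ unchanged, and Lemma~\ref{lem:hub}(2) gives the result.

If $e$ is free, this hub consists of $e$ and the boundary of the pocket. These nodes lie in $\ant(e)$ and are adjacent to $d$, so they are parents of $d$.

Let $e$ be linked. The exposed nodes of its district are connected by arcs in $Z$, and we proceed along a path of arcs from $e$. Let $w$ be the next node after some parents of $d$. By invisibility, $w$ is adjacent to $d$. We have $d\notin\ant(w)$, because $w$ is a spouse of a parent of $d$. The edge is not an arc, because the districts differ. So $w\to d$.

Thus all exposed nodes of the district are parents of $d$. By invisibility again, so are their parents in $H$. By (T2), the only other nodes of the hub are earlier neighbors in a bucket. If the district is a single cell, there are none, since $Q=\{e\}$. Otherwise they share a spouse with a node of the district, so they are themselves exposed nodes of it.
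\end{proof}

\subsection{Proof of Theorem~\ref{thm:complete}}

A \emph{route} in a member is an anterior path to $A$ that avoids $B$. In the constructions below, variables take the values $\pm1$, latent variables are uniform, and all unmentioned potentials are constant.

\begin{lemma}[Routes]\label{lem:route}
Suppose that \textup{(C1)} holds for the pockets of all blocks after $\tau$. Let $G$ be a test graph in which no pocket of these blocks is split off. Then each node of $A^+\cap\tau$ has a route in $G$ whose other nodes lie in later blocks.
\end{lemma}

\begin{proof}
Use backward induction on $\tau$. A node $a\in A^+\setminus A$ has a child $t\in D$ in a later block $\tau'$. If $D\cap\tau'$ contains a linked node, then $\tau'\subseteq D$. By (T1), $a$ then has anterior paths through $\tau'$ to all its nodes, including one in $A^+$. Otherwise the component of $t$ in $\tau'\setminus B$ consists of free nodes. So it lies in one cell, and it meets $A^+$.
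\end{proof}

\begin{lemma}[Transport]\label{lem:transport}
Suppose that two models of members without selection have the same $p$, but different laws of $X_{J}$ under some $\Do(x_B)$. Suppose that each $r\in J$ is binary and starts a node sequence that is a route in both members. Then the same members have models with the same $p$ and different effects of $B$ on $A$.
\end{lemma}

\begin{proof}
For the route $r=v_0,\dots,v_k$, put $y^r_0=x_r$ and give each $v_j$ with $j\ge1$ a new coordinate $y^r_j$. Multiply the potential of the $j$th edge by $1+y^r_{j-1}y^r_j/2$. Summing the new coordinates in reverse order gives constants. So, both observationally and under $\Do(x_B)$, the old law is multiplied by a channel that is the same in the two models. The channel from $x_J$ to the final coordinates is a tensor product of invertible $2\times2$ matrices. Hence the laws of $X_A$ differ.
\end{proof}

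The following is a noisy version of the parity construction of Shpitser and Pearl \cite{SP}.

\begin{lemma}[Parity models]\label{lem:parity}
Let $G$ be a member without selection. Let $\emptyset\neq J\subsetneq N\subseteq V$, where $N$ meets $B$ and $J$ does not. Suppose that latent nodes with two children form a spanning tree on $N$ that restricts to a spanning tree on $J$. Suppose that each node of $N\setminus J$ has a child in $N$. Then two models of $G$ have the same $p$ and different laws of $X_J$ under $\Do(x_B)$.
\end{lemma}

\begin{proof}
Choose one child in $N$ for each node of $N\setminus J$. For $v\in N$, let $\xi_v$ be the product of $x_v$ and the values of the nodes that chose $v$. In the first model, define $x_v$ by requiring that $\xi_v$ equal the product of the tree latents at $v$ and an independent sign with mean $\rho\in(0,1)$.

The map $x_N\mapsto\xi_N$ is a bijection, and $\prod_N\xi_v=\prod_Jx_v$. Given this product, $\xi_N$ is uniform. Hence
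\[
p(x_N)=2^{-|N|}\Big(1+\rho^{|N|}\prod_{v\in J}x_v\Big).
\]
In the second model, use the same construction on $J$ alone, with mean $\rho^{|N|/|J|}$. The other nodes are independent and uniform. This gives the same $p$, and $\prod_Jx_v$ keeps the mean $\rho^{|N|}$ under $\Do(x_B)$.

Let $N'$ be the set of nodes whose sequence of chosen children, including the node itself, reaches $J$ without meeting $B$. Under $\Do(x_B)$ in the first model, $\prod_Jx_v$ equals $\prod_{N'}\xi_v$ up to a fixed sign. Since $\emptyset\neq N'\neq N$, some tree latent occurs in this product exactly once. So its mean is $0$.
\end{proof}

We also use an \emph{Ising path}. This is a path of $k\geq1$ edges from some $b\in B$ to a node $d$, with no other node in $B$ and with the potential $1+x_ux_v/2$ on each edge. Put $\alpha=2^{-k}$.

Suppose that the path lies in one cell and that $d$ has a latent parent $\ell$. Add the potential $1+\theta x_\ell x_d$, with $0\le\theta<1$. The normalizing constant does not depend on $x_\ell$, so $p$ does not depend on $\theta$. Under an intervention with $x_b=1$, however, $X_d$ has mean
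\begin{equation}\label{eq:ising}
\frac12\left(\frac{\alpha+\theta}{1+\alpha\theta}+\frac{\alpha-\theta}{1-\alpha\theta}\right)=\frac{\alpha(1-\theta^2)}{1-\alpha^2\theta^2}.
\end{equation}
This takes different values at $\theta=0$ and $\theta=1/2$.

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
In each case we produce two models to which Lemma~\ref{lem:transport} applies. No pockets are split off except those mentioned.

Suppose first that (C1) fails, and let $\tau$ be the last block in which it fails. By Lemma~\ref{lem:route}, any anterior path in $\tau\setminus B$ to $A^+$ extends to a route.

\textbf{Case 1: $D\cap\tau$ contains a linked node.} Let $M$ be the component of that node in $\tau\setminus B$, and let $\beta$ be the bucket of $\tau$. If $\beta$ meets $B$, then some line of $\beta$ joins $M$ to $B$; let $Q$ consist of its endpoints. Otherwise $\beta\subseteq M$, and $B$ meets a free component $C$ of $\tau$; let $Q=\bd(C)\cap\tau$. In both cases, the first cell of a test graph with this $Q$ meets $B$.

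Take a shortest path in $M$ from $Q\setminus B$ to $A^+$, and let $d$ be its first node. The path has no chord and meets $Q$ only in $d$. It cannot return to $\beta$ after entering a free component, since that component is a pocket. Within $\beta$ it moves to later cells, since otherwise some node would have two nonadjacent earlier neighbors. So the path is anterior in the test graph.

The node $d$ is exposed, and the first cell contains an Ising path from $B$ to $d$. Apply \eqref{eq:ising}, with $J=\{d\}$.

\textbf{Case 2: $D\cap\tau$ has only free nodes.} Let $d\in D$ guard a pocket $T\subseteq\tau$ that meets $B$. Then $T$ is free. Let $M$ be the component of $d$ in $\tau\setminus B$.

If $M\subseteq T$, split off $T$ and expose $d$. Then $d$ has a path of lines in $M$ to $A^+$, and $T$ contains an Ising path from $B$ to $d$. Apply \eqref{eq:ising} again.

Otherwise $M$ meets $\bd(T)$. Take a shortest path in $M$ from $\bd(T)$ to $A^+$, and let $r$ be its first node. The rest of the path lies entirely inside or entirely outside $T$. Let $G_1$ and $G_2$ be test graphs that differ only in that $T$ is split off in $G_2$. In $G_1$, the set $M\cup T$ lies in one cell. The path is anterior in both graphs.

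Take an Ising path from $B$ to $r$ whose other nodes lie in $T$. Its potentials define the same $p$ in both graphs. With its endpoint in $B$ set to $1$, the mean of $X_r$ is $\alpha$ in $G_1$ and $0$ in $G_2$. Take $J=\{r\}$.

\textbf{Case 3: (C1) holds and (C2) fails.} Let $e\to d$ and the pocket $T\ni d$ witness the failure. By \eqref{eq:guard}, $T\subseteq D$. If $d$ is free, split off $T$ and expose $d$. If $d$ is linked, its block lies in $D$, and we choose $Q=\{d\}$. In both cases $d$ has a route, by Lemma~\ref{lem:route}. Arrange the block of $e$ as in Lemma~\ref{lem:bow}, and add a latent parent of $e$ and $d$. Apply Lemma~\ref{lem:parity} with $N=\{e,d\}$ and $J=\{d\}$.

\textbf{Case 4: (C1) holds and (C3) fails.} Let $\Delta_0\subsetneq\Delta$ witness the failure. Choose one representative from each bucket of $\Delta$. Outside $\Delta_0$, choose a node with a child in $\Delta$. By Proposition~\ref{prop:env}(2), it is then a parent of another representative. Let $N$ be the set of representatives, and let $J=N\cap\Delta_0$. Take a test graph in which each representative forms the set $Q$ of its block.

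The blocks of $\Delta_0$ lie in $D$, so the nodes of $J$ have routes by (T1) and Lemma~\ref{lem:route}. Each bucket lies in $D$ or is disjoint from it. By the maximality of $\Delta_0$, some representative lies outside $D$. Following children from it to $J$, we find a representative outside $D$ with a child in $D$. That node lies in $B$. Both $N$ and $J$ are connected by arcs, so Lemma~\ref{lem:parity} applies.

\textbf{Faithfulness.} By (F3), choose a faithful model of the member used, or of $G_1$ if two members were used. In the latter case, write the kernel of the cell containing $T$ as its margin outside $T$ times the conditional of $x_T$. Since $T$ is a pocket without exposed nodes, this gives a model of $G_2$ with the same observational law.

Now take the product of each of our two models with the faithful model of its graph, so that every node carries two independent coordinates. The observed laws still agree, and the effects still differ. A conditional independence holds in a product exactly when it holds in both factors. So the conditional independences of the common observed law are exactly $\Ic$.
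\end{proof}

\subsection{Proof of Theorem~\ref{thm:time}}

The equivalences follow from Theorems~\ref{thm:sound} and~\ref{thm:complete}. A block may have exponentially many pockets, so we show that polynomially many suffice.

Let $T$ be a pocket of $\tau$. If $\bd(\tau)=\emptyset$, put $T'=\tau$. Otherwise form the undirected graph of adjacencies on $\tau\cup\bd(\tau)$, make $\bd(\tau)$ complete, and add a node $o$ joined to all of $\bd(\tau)$. In this graph $\bd(T)$ is complete and separates $T$ from $o$. Choose a minimal subset $K$ of $\bd(T)$ that still does so. Let $T'$ be the component containing $T$ after $K$ is deleted. Then $K$ is a complete minimal separator, and $T'$ is a pocket with boundary $K$.

In both cases $T\subseteq T'$ and $\bd(T')\subseteq\bd(T)$, and every guard of $T$ guards $T'$. So in (C1), (C2) and Definition~\ref{def:inv}(1) it suffices to consider the pockets $T'$. By (F5), these can be listed in polynomial time. Definition~\ref{def:inv}(2) is checked by a graph search. The second step of eIDP takes at most $|V|$ iterations for each $\Delta_0$, each with $O(|V|)$ kernel operations. \qed

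\end{document}
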